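# A Single Molecule Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a chemical reaction network can learn without any interaction between its own molecules. We consider the classification task of Jaffard and Sbalzarini, in which a network competes with the best of $d$ input fluxes on an arbitrary training sequence. We allow only first-order networks: a molecule switches between $S$ conformations, and the inputs catalyze the switches. If the overall speed of the molecule may be random, then $S=\Theta(d\ln d/\varepsilon)$ conformations are necessary and sufficient for a long-run regret of $\varepsilon$ per sample. If all rate constants are fixed, a kinetic proofreading network succeeds with $O(d\ln^2 d/\varepsilon^4)$ conformations, and a network of pairwise comparisons with $O(d^3\ln d/\varepsilon)$. It follows that the optimal regret of a time-invariant stochastic automaton with $S$ states is of order $1/S$ for every fixed number of experts. The guarantees hold in expectation at every copy number, but require long training. Autocatalysis and renormalization are thus not necessary for chemical learning.

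## 1 Introduction

Proteins switch between conformations at rates set by the molecules around them, which lets them serve as computing elements (Bray, 1995). Learning appears to require more. Jaffard and Sbalzarini (2026) constructed a chemical reaction network (CRN) that provably learns a classification task by running the exponentially weighted average algorithm (EWA; Littlestone and Warmuth, 1994). Each expert is represented by an autocatalytic species of ever-growing concentration, and a renormalization network turns these concentrations into weights. They prove an oracle inequality for arbitrary training sequences and ask which components a CRN needs in order to learn.

We study the extreme case of this question. *Can one molecule, driven by the same catalytic inputs, satisfy the oracle inequality, and how many conformations does it need?* Such a molecule cannot replicate or compete. Its rate equation is linear, it has no clock, and the samples may be ordered so as to resonate with its relaxation times.

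Several authors have studied computation by such networks. Owen and Horowitz (2023) bound their sensitivity by their size, and Floyd et al. (2024, 2026) use them as classifiers with externally trained parameters. These works give no regret guarantees.

A single molecule is also a finite automaton. For independent observations, Hellman and Cover (1970) determined the limits of time-invariant finite memory, limits that an external clock can remove (Cover, 1969). For arbitrary sequences and $d$ experts, Lu and Lu (2011) obtain a regret per round of order $S^{-1/(d-1)}$ with $S$ states, up to a logarithm, and a nearly matching lower bound in their model. Randomized state updates escape that bound (Peng and Zhang, 2023). Peng and Rubinstein (2023) need only polylogarithmically many bits, that is, quasi-polynomially many states. Polylogarithmic memory has since been studied under bandit feedback (Braverman et al., 2026; Brukhim et al., 2026; Xing et al., 2026). In chemistry, however, each state is a species, so the number of states matters rather than its logarithm. The transitions must also obey mass action.

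Here, we show that a single molecule can learn. First, we construct a network whose steady state approximates the EWA weights (Proposition 6). Second, we prove that this network, run at a random speed, learns arbitrary sequences with an optimal number of species, up to a constant factor (Theorem 7). Third, we remove the random speed in two ways, one nearly optimal in the number of experts (Theorem 8) and one optimal in the accuracy (Theorem 9). The latter determines the order of the optimal regret of finite stochastic automata (Corollary 10). Section 5.4 discusses which components are responsible for learning.

## 2 Problem setting

We write $[L]=\{1,\dots,L\}$, and $C$ denotes an absolute constant that may change between occurrences.

We use the task of Jaffard and Sbalzarini (2026). There are input species $X^i$ with concentrations $x^i$, and a family $J$ of $d\ge2$ sets of inputs, called experts. The flux of $j\in J$ is $\Phi^j=\prod_{i\in j}x^i$. Training sample $o_m$, $m\in[M]$, sets the inputs during $[m-1,m)$. It belongs to a class in a set $K$ with $|K|\ge2$, and $M^k$ is the number of samples of class $k$.

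**Assumption 1 (Bounded flux, $\xi$-balanced).** The fluxes take values in $[0,1]$, and $M^k/M\ge\xi>0$ for all $k$.

Each class has its own network, so we fix $k$. While a sample of class $k'$ is presented, we set

$$u^j(t)=\frac{\xi M}{M^{k}}\,\Phi^j(t)\,\mathbf 1_{k'=k},\qquad v^j(t)=\frac{\xi M}{(|K|-1)M^{k'}}\,\Phi^j(t)\,\mathbf 1_{k'\ne k}.\tag{1}$$

These are fluxes multiplied by label-dependent rate constants, as in the EWA network. The gain of expert $j$ is $g^j=u^j-v^j\in[-1,1]$. More generally, a *signal* is any measurable function $y=(u,v):[0,M]\to[0,1]^{2d}$, fixed in advance.

### 2.1 Network architecture

**Definition 2 (First-order network).** A first-order network consists of $S$ species, a type in $J$ for each species, an initial composition $p_0$ of total mass one, and conversions $Z\to Z'$ with per-molecule rates

$$\kappa_0(Z,Z')+\sum_{j\in J}\big(\kappa_j^+(Z,Z')\,u^j(t)+\kappa_j^-(Z,Z')\,v^j(t)\big),\tag{2}$$

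where all rate constants $\kappa$ are nonnegative. The weight $w^j(t)$ is the total mass of the species of type $j$.

Each input-dependent term in (2) is a mass-action reaction $Z+\sum_{i\in j}X^i\to Z'+\sum_{i\in j}X^i$. The species of type $j$ play the role of the output weight species $W^{j\to k}$ in the forward pass.

The rate equation is $\dot p_t=p_tQ(y(t))$, where $Q(y)$ is a Markov generator that is affine in $y$. This is also the master equation of one molecule. Our results therefore hold for deterministic kinetics and, in expectation, for stochastic kinetics with any number of molecules. Running a network *at speed* $\gamma$ means multiplying all its rate constants by $\gamma$.

**Definition 3 (Static disorder).** A network has static disorder if the rate constants of a molecule are drawn once, independently of the signal, from some probability law. The weights are then averaged over this law.

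Persistent differences in rate between copies of one enzyme are observed experimentally (Lu, Xun and Xie, 1998). Fixed rate constants are a special case of Definition 3.

## 3 Description of the chemical reaction networks

Fix $0<\varepsilon\le1/8$. Arrows are labeled with per-molecule rates, all of the form (2). Parameters are local to each network. Those left unspecified depend only on $d$ and $\varepsilon$ and are chosen in the proofs.

### 3.1 Star network

Let $\beta=8\ln(4d)/\varepsilon$, $L=\lceil2\beta\rceil$, and $\delta=\varepsilon e^{-\beta}/(16(L+1))$. The molecule starts in a hub $O$ of arbitrary type. Each expert $j$ has *gate* species $A^j_1,\dots,A^j_L$ and *well* species $B^j_0,\dots,B^j_L$, all of type $j$. With $A_0^j:=O$ and $A^j_{L+1}:=B^j_0$, the reactions are, for $h\in[L]$,

$$O\xrightarrow{1}A_1^j,\qquad A_h^j\xrightarrow{h}A_{h+1}^j,\qquad A_h^j\xrightarrow{\beta v^j}A_{h-1}^j,$$

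$$B_{h-1}^j\xrightarrow{\beta u^j}B_h^j,\qquad B_h^j\xrightarrow{h}B_{h-1}^j,\qquad B_0^j\xrightarrow{\delta}O.$$

The signal $v^j$ makes the well harder to enter, and $u^j$ makes it harder to leave. The *disordered* star network runs at speed $T/N^s$, with $s$ uniform in $[R]$.

### 3.2 Proofreading network

Let $\eta=\varepsilon/13$, $L=\lceil\eta^{-2}\ln d\rceil$, and $\gamma_s=(\eta^4/6)^s$. The *ladder* has species $P^j_s$ of type $j$ and level $s\ge1$, with promotion and rejection reactions

$$P^j_s\xrightarrow{\gamma_s(1+\eta u^j)/2}P^j_{s+1},\qquad P^j_s\xrightarrow{\gamma_s(1+\eta v^j)/(2d)}P^{l}_1\quad(l\in J).\tag{3}$$

The proofreading network consists of $L$ disjoint modules. Module $r\in[L]$ is a copy of levels $1,\dots,r$, with reactions (3) for $s<r$ only. In addition, each of its species converts to each $P_1^l$ at rate $\gamma_r/d$. We call this a *restart*. The initial composition is uniform over the level-one species of all modules.

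The ladder is a kinetic proofreading chain (Hopfield, 1974; McKeithan, 1995). Its steps slow down geometrically, as in the cascade synapse of Fusi et al. (2005).

### 3.3 Duel network

A duel module with tolerance $\theta\in(0,1]$ has species $D^{j,l}_h$ of type $j$. Here $j\in J$ is the incumbent, $l\in J$ is the challenger, and $h\in\{0,\dots,H\}$ is a counter, where $H$ is the least integer with $(1+\theta/2)^{H+1}\ge d+1$. With $a=u^l+v^j$, $b=u^j+v^l+\theta$, and $\nu\in(0,1]$, the reactions are

$$D^{j,l}_{h-1}\xrightarrow{a}D^{j,l}_{h},\qquad D^{j,l}_{h}\xrightarrow{b}D^{j,l}_{h-1}\qquad(h\in[H]),$$

$$D^{j,l}_H\xrightarrow{\nu^2a}D^{l,l}_H,\qquad D^{j,l}_h\xrightarrow{\nu/d}D^{j,l'}_h\qquad(l'\in J,\ 0\le h\le H).$$

The counter performs a cumulative-sum test (Page, 1954). Its overflow triggers a switch, in the spirit of regret matching (Hart and Mas-Colell, 2000).

Let $\alpha=1-1/d$ and $\varepsilon'=\varepsilon/8$, and let $R$ be the least integer with $\alpha^R\le\varepsilon'$. The duel network has disjoint modules $s\in[R]$, with

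$$\text{speed } T/N^s,\qquad\text{mass } \mu_s=\alpha^{R-s}/d,\qquad\text{tolerance } \theta_s=\varepsilon'\alpha^{-(R-s)/2}\le1.$$

Each module starts with $h=0$ and $(j,l)$ uniform. The remaining mass $\alpha^R$ is placed in one inert species of arbitrary type.

### 3.4 Network complexity

The star network has $1+d(2L+1)\le100\,d\ln d/\varepsilon$ species. The proofreading network has $dL(L+1)/2\le Cd\ln^2d/\varepsilon^4$ species. For the duel network, $\sum_{i\ge0}\alpha^{i/2}\le2d$ gives

$$\sum_s\mu_s\theta_s\le2\varepsilon',\qquad\sum_s\theta_s^{-1}\le2d/\varepsilon'.\tag{4}$$

Module $s$ has at most $Cd^2\ln d/\theta_s$ species, so the duel network has at most $Cd^3\ln d/\varepsilon$.

## 4 Performance measures

We score each sample with the weights reached before its label is shown.

**Definition 4 (Gain and regret).** The average gain and the regret of a network are

$$G_M=\frac1M\sum_{m=1}^M\int_{m-1}^m w(m-1)\cdot g(t)\,dt,\qquad\rho_M=\max_{j\in J}\frac1M\int_0^Mg^j(t)\,dt-G_M .$$

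**Definition 5 ($\varepsilon$-learning).** A network $\varepsilon$-learns if there is a training length $M_0$ such that $\rho_M\le\varepsilon$ for all $M\ge M_0$ and all signals.

To relate this to classification, let the forward pass produce the output $x^k_m=\int_{m-1}^m w(m-1)\cdot\Phi$. The species discrepancy $\mathrm{disc}^k_M$ of Jaffard and Sbalzarini is the mean of $x_m^k$ over class $k$, minus the average of its means over the other classes. Their network discrepancy $\mathrm{Disc}_M$ equals the average of $\mathrm{disc}^k_M$ over $k$. By (1), $G_M=\xi\,\mathrm{disc}^k_M$. Hence one $\varepsilon$-learning network per class yields the oracle inequality

$$\mathrm{Disc}_M\ \ge\ \max_{q}\mathrm{Disc}_M(q)-\varepsilon/\xi\qquad(M\ge M_0),$$

where $q$ ranges over constant weights, one probability vector per class.

## 5 Theoretical results

We first consider constant signals and then arbitrary ones. All proofs are in Appendix 7.2.

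### 5.1 Steady signals

**Proposition 6 (Steady-state weights).** For every constant signal, the star network has a unique steady state, and its weights satisfy $w\cdot g\ge\max_jg^j-\varepsilon/4$.

The mass in well $j$ is proportional to a ratio of two truncated exponential series, which is within a factor of two of $e^{\beta g^j}$. Conservation of the molecule supplies the normalization.

### 5.2 The optimal number of species

**Theorem 7 (Size of a learning molecule).** Let $d\ge2$ and $0<\varepsilon\le1/8$. The least number $S(d,\varepsilon)$ of species of a first-order network with static disorder that $\varepsilon$-learns satisfies

$$\frac1{13}\,\frac{d\ln d}{\varepsilon}\ \le\ S(d,\varepsilon)\ \le\ 100\,\frac{d\ln d}{\varepsilon}.$$

The upper bound is attained by the disordered star network, in which only the overall speed is random. The lower bound holds for every law of the rate constants, including fixed ones, and already for constant signals.

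The EWA network uses $O(d)$ species per class at every accuracy. Linearity therefore costs a factor of order $\ln d/\varepsilon$, and with a random speed an adversarial ordering of the samples costs only a further constant.

The upper bound uses the fact that a bounded sequence looks steady on most time scales (Drucker, 2013; Feige et al., 2017; Qiao and Valiant, 2021). The lower bound refines the spanning-tree argument of Owen and Horowitz (2023): the sensitivity that $S$ species provide must be shared among all $d$ experts.

### 5.3 Learning with fixed rate constants

**Theorem 8 (Proofreading learns).** The proofreading network, with at most $Cd\ln^2d/\varepsilon^4$ species, satisfies

$$\rho_M\le\frac{12}{13}\,\varepsilon+\frac{2}{\gamma_LM}$$

for every $M$ and every signal. It therefore $\varepsilon$-learns with $M_0\le d^{\,C\varepsilon^{-2}\ln(1/\varepsilon)}$.

For fixed $\varepsilon$, the number of species is optimal up to one factor of $\ln d$, and the training length is polynomial in $d$. The levels of the ladder play the role of the rounds of EWA. If module $r$ gains less than some expert, then level $r$ enriches that expert, and the total enrichment cannot exceed a factor $d$. Uniform mixtures over time scales also appear in work on swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024), where every scale runs a complete learning algorithm.

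**Theorem 9 (Optimal dependence on the accuracy).** The duel network, with at most $Cd^3\ln d/\varepsilon$ species, $\varepsilon$-learns.

The proof compares the gains of the blockwise best experts on successive time scales, as do Qiao and Valiant (2021). A module may lose $d-1$ times the difference between two scales. The geometric masses $\mu_s$ make these losses cancel.

Theorem 9 has a consequence outside chemistry. A *time-invariant stochastic automaton* has $S$ states, each labeled by an expert, and a random initial state. In round $m$ it follows the expert of its state, observes the gains $g_m\in[-1,1]^d$, and moves according to a stochastic matrix that depends only on $g_m$. Let $r(d,S)$ be the infimum, over such automata, of the limit superior of the worst-case expected regret per round.

**Corollary 10 (Finite automata).** For $d\ge2$ and $S\ge1$,

$$\frac1{24S}\le r(d,S)\le\frac{Cd^3\ln d}{S}.$$

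The lower bound is essentially that of Hellman and Cover (1970). The upper bound replaces the exponent $1/(d-1)$ of Lu and Lu (2011) by the optimal exponent $1$. We know of no earlier bound of order $1/S$ for any $d\ge3$.

### 5.4 The roles of different network components

None of our networks contains autocatalysis or a renormalization phase, and all conserve mass. They share two ingredients. Long chains of conformations amplify small differences between fluxes, and Theorem 7 shows that many conformations per expert are unavoidable. Widely separated time scales protect against the ordering of the samples, since no signal can mislead most of them at once.

The price is training time. For Theorems 7 and 9, our values of $M_0$ are extremely large, and we have not optimized them. Some slowdown is expected from the memory lower bound of Srinivas et al. (2022). At constant accuracy, a learner with $O(\ln d)$ bits needs a number of samples nearly linear in $d$, whereas EWA needs $O(\ln d)$.

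## 6 Conclusion

We showed that the oracle inequality for chemical learning can be met, to any accuracy, by one molecule whose conformational changes are catalyzed by the inputs. With static disorder, the number of conformations required is of order $d\ln d/\varepsilon$. With fixed rate constants, we determined its order in $\varepsilon$ for fixed $d$, and its order in $d$ up to a logarithm for fixed $\varepsilon$. We have not determined whether fixed rate constants can attain $d\ln d/\varepsilon$ in both parameters at once.

The results also bear on the search for learning in cells. A screen for autocatalytic motifs would miss all three networks described here, including the one built from kinetic proofreading.

## 7 Appendix

### 7.1 Details on the Markov chain tree theorem

Consider a finite Markov chain with exactly one closed class. The Markov chain tree theorem (Leighton and Rivest, 1986) states that the stationary probability of a state is proportional to the total weight of the spanning trees directed towards it. The weight of a tree is the product of the transition rates, or transition probabilities, of its $S-1$ edges.

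To treat an arbitrary chain with initial law $p_0$, we add *resets* to $p_0$ at rate $\zeta>0$, or with probability $\zeta$ per step. The new chain has one closed class. Its stationary law is an Abel mean of the laws of the original chain, and so tends to their long-run average as $\zeta\to0$.

### 7.2 Proofs

#### 7.2.1 Preliminaries on time scales

Let $N\ge2$ and $R\ge1$ be integers, and suppose that $N^R$ divides $M$. For $0\le s\le R$, cut $[0,M)$ into *$s$-blocks* of length $N^s$. Let $y_s$ and $g_s$ be obtained by averaging $y$ and $g$ over each $s$-block, and put

$$V_s=\frac1M\int_0^M\max_jg^j_s(t)\,dt.$$

Then $\max_j\frac1M\int_0^Mg^j\le V_s\le1$. The differences $y_{s-1}-y_s$ are orthogonal in $L^2$. With $|\cdot|$ the Euclidean norm, the Cauchy–Schwarz inequality gives

$$\frac1R\sum_{s=1}^R\frac1M\int_0^M|y_{s-1}-y_s|\le\sqrt{2d/R}.\tag{5}$$

For general $M$, the last incomplete $R$-block adds at most $2N^R/M$ to the regret. To prove $\varepsilon$-learning, it thus suffices to show $\rho_M\le7\varepsilon/8$ when $N^R$ divides $M$.

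For a network at speed $T/N^s$, we rescale time so that the speed is one. An $s$-block then becomes $[0,T]$. Its $(s-1)$-blocks, called *sub-blocks*, have length $T/N$, and each presentation lies in one sub-block.

#### 7.2.2 Proof of Proposition 6

The hub can be reached from every species through input-independent reactions, so the steady state is unique. Let $e_L(x)=\sum_{h=0}^Lx^h/h!$ and $\phi_j=1/e_L(\beta v^j)$. Define an unnormalized measure by

$$\pi(O)=1,\qquad\pi(A^j_h)=\phi_j\sum_{i=0}^{L-h}\frac{(\beta v^j)^i}{h(h+1)\cdots(h+i)},\qquad\pi(B^j_h)=\frac{\phi_j}{\delta}\frac{(\beta u^j)^h}{h!}.$$

Direct substitution gives, for $1\le h<L$,

$$\pi(O)-\beta v^j\pi(A_1^j)=h\pi(A^j_h)-\beta v^j\pi(A^j_{h+1})=L\pi(A^j_L)=\delta\pi(B_0^j)=\phi_j.$$

Every edge of the cycle $O,A^j_1,\dots,A^j_L,B^j_0,O$ therefore carries the same net flow. The edges inside a well carry no net flow. Hence $\pi$ is stationary.

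Well $j$ has mass $e_L(\beta u^j)/(\delta e_L(\beta v^j))\ge e^{-\beta}/\delta$, and $\pi(A^j_h)\le1$. The fraction of mass outside the wells is thus at most $\delta e^\beta(L+1)=\varepsilon/16$. This costs at most $\varepsilon/8$ in gain.

For $0\le x\le\beta$, Markov's inequality for a Poisson variable gives $e^x/2\le e_L(x)\le e^x$. Let $q$ be the normalized distribution of mass among the wells, and let $\star$ maximize $g^j$. Then $q_j\le q_j/q_\star\le4e^{\beta(g^j-g^\star)}$, so

$$-\ln d\le\sum_jq_j\ln q_j\le\ln4+\beta(q\cdot g-g^\star).$$

Hence $g^\star-q\cdot g\le\ln(4d)/\beta=\varepsilon/8$. ∎

#### 7.2.3 Proof of Theorem 7

**Upper bound.** We use the $\ell^1$ norm on row vectors and its operator norm. Choose $\Lambda\ge1$ with $\|Q(y)\|\le\Lambda$ and $\|Q(y)-Q(y')\|\le\Lambda|y-y'|$ on $[0,1]^{2d}$.

By reachability of the hub and compactness, $e^{Q(y)}(Z,O)\ge c>0$ for all $y$ and $Z$. Under a constant signal, the distance to the steady state at time $t$ is therefore at most $2(1-c)^{\lfloor t\rfloor}$. Take $T=8/(c\varepsilon)$. By Proposition 6, for every constant signal and initial composition,

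$$\frac1T\int_0^Tw(t)\cdot g\,dt\ge\max_jg^j-\varepsilon/2.\tag{6}$$

Now fix an arbitrary signal, a value of $s$, and an $s$-block, rescaled to $[0,T]$. On this block $y_s$ is constant. Let $\omega=\frac1T\int_0^T|y_{s-1}-y_s|$. Let $\bar p_t$ be the solution under the constant signal $y_s$ that agrees with $p_t$ at the start of the block. Duhamel's formula gives

$$p_t-\bar p_t=\int_0^tp_x\,[Q(y(x))-Q(y_s)]\,e^{(t-x)Q(y_s)}\,dx.$$

The two outer factors have norm one and are $\Lambda$-Lipschitz in $x$. Freezing them at the start of each sub-block changes the integral by at most $4\Lambda^2T^2/N$. Since $Q$ is affine, we may then replace $y$ by $y_{s-1}$ on complete sub-blocks. An incomplete sub-block contributes at most $2\Lambda T/N$. Thus

$$\|p_t-\bar p_t\|\le\Lambda T\omega+6\Lambda^2T^2/N.$$

We treat the gain in the same way. We freeze the weights at the start of each sub-block, replace $g$ by $g_{s-1}$ and then by $g_s$, and finally replace the frozen weights by $w(t)$. The average gain on the block is then seen to be at least

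$$\frac1T\int_0^Tw(t)\cdot g_s\,dt-2\omega-2\Lambda T/N.$$

Applying (6) to $\bar p$, this is at least $\max_jg_s^j-\varepsilon/2-3\Lambda T\omega-8\Lambda^2T^2/N$. We average over the blocks and over $s$, and use (5):

$$\rho_M\le\varepsilon/2+3\Lambda T\sqrt{2d/R}+8\Lambda^2T^2/N.$$

For large $R$ and $N$, the right side is at most $7\varepsilon/8$.

**Lower bound.** Let $\Delta=4\varepsilon\le1/2$ and $\lambda=-\ln(1-\Delta)\le5.55\,\varepsilon$. We use constant signals with $u=0$. Signal $0$ has $v=\mathbf 1$. Signal $j$ has $v^j=1-\Delta$ and all other coordinates of $v$ equal to $1$.

Fix a realization of the rate constants and add resets at rate $\zeta$. By Appendix 7.1, the stationary weight of type $j$ is $F_j(v)/F(v)$, where $F=\sum_jF_j$. By (2), each $F_j$ is a polynomial with nonnegative coefficients and degree less than $S$.

Write $F(v)=\sum_{\mathbf n}c_{\mathbf n}v^{\mathbf n}$, and let $e_j$ be the mean of the exponent $n_j$ under the probabilities $c_{\mathbf n}/F(\mathbf 1)$. Then $\sum_je_j\le S$. Under signal $j$, Jensen's inequality gives $F(v)\ge e^{-\lambda e_j}F(\mathbf 1)$, and monotonicity gives $F_j(v)\le F_j(\mathbf 1)$.

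Let $a_j$ and $b_j$ be the stationary weights of type $j$ under signals $j$ and $0$, respectively. We have shown $a_j\le e^{\lambda e_j}b_j$. Put $A=\sum_ja_j$. Since $\sum_jb_j=1$ and $a_j\le1$, the log-sum inequality yields

$$A\ln A\le\sum_ja_j\ln\frac{a_j}{b_j}\le\lambda\sum_je_j\le\lambda S.$$

Letting $\zeta\to0$, the bound $A\ln A\le\lambda S$ holds for the long-run weights $a_j$ without resets.

Under signal $j$, the regret tends to $\Delta(1-\mathbb Ea_j)$, where $\mathbb E$ averages over the disorder. An $\varepsilon$-learning network therefore has $\mathbb EA\ge3d/4$. The function $x\ln x$ is convex, and increasing for $x\ge1$, so

$$\lambda S\ge\tfrac{3d}{4}\ln\tfrac{3d}{4}\ge\tfrac34\cdot0.58\,d\ln d.$$

This gives $S\ge d\ln d/(13\varepsilon)$. ∎

The lower bound also applies to the signals (1), with two equally frequent classes and experts consisting of single inputs. Precede the constant signal by equally many blank samples of class $k$. This replaces $p_0$ by its limit under the zero signal and halves the regret. For $\varepsilon\le1/16$, the bound then holds with $26$ in place of $13$.

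#### 7.2.4 Proof of Theorem 8

Extend the signal periodically with period $M$, write $\langle f\rangle=\frac1M\int_0^Mf(t)\,dt$, and fix an expert $\star$. Let $\mathbb E_t$ refer to the full ladder (3), without restarts, started at time $t$ on level one with a uniform type. Let $\sigma_r$ be the time it takes to first reach level $r$, and let $\iota_r$ be its type on arrival. We count rejections and restarts even when they leave the species unchanged.

**Step 1: lower levels are fast.** The exit rate from level $r$ lies in $[\gamma_r,2\gamma_r]$, and promotion always accounts for at least a third of it. Hence $m_r=\sup_t\mathbb E_t\sigma_r$ satisfies $m_1=0$ and $m_{r+1}\le3(m_r+1/\gamma_r)$. By induction, $\gamma_rm_r\le\eta^4$. With $\Delta_r=\eta^2/\gamma_r$, Markov's inequality gives

$$\mathbb P_t(\sigma_r>\Delta_r)\le\eta^2.\tag{7}$$

Let $\tau$ be an independent exponential variable of rate $\gamma_r$, and define

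$$\Gamma_r=\Big\langle\mathbb E_t\big[g^{\iota_r}(t+\Delta_r+\tau)\,\big|\,\sigma_r\le\Delta_r\big]\Big\rangle.$$

**Step 2: a renewal equation.** Let $f$ be measurable, $M$-periodic, and bounded between two positive constants. Define

$$\mathcal T_rf(t)=\mathbb E_t\big[f(t+\sigma_r)\mathbf 1_{\iota_r=\star}\big],$$

so that $\mathcal T_1f=f/d$. We need two further operators.

- For a molecule in $P_r^\star$ at time $t$, let $\mathcal A_rf(t)$ be the expectation of $f$ at its exit time, multiplied by the indicator that it is promoted.
- Under $\mathbb E_t$, let $\mathcal B_rf(t)$ be the expectation of $f$ at the first exit from level $r$, multiplied by the indicator that this exit is a rejection.

A rejection starts the ladder afresh. The strong Markov property therefore gives

$$\mathcal T_{r+1}f=\mathcal T_r\mathcal A_rf+\mathcal B_r\mathcal T_{r+1}f.\tag{8}$$

Promotion and rejection each have probability at least $1/3$. By induction, all these functions are again periodic and bounded between positive constants.

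**Step 3: logarithmic estimates.** The density of the promotion time gives

$$2\mathcal A_rf(t)=\mathbb E\Big[f(t+\tau)\,\big(1+\eta u^\star(t+\tau)\big)\exp\Big(-\frac{\eta\gamma_r}2\int_t^{t+\tau}(u^\star+v^\star)\Big)\Big].$$

We apply Jensen's inequality, the bound $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and the identity $\gamma_r\mathbb E\int_0^\tau\varphi=\mathbb E\varphi(\tau)$. Since $\langle\cdot\rangle$ is shift-invariant, we obtain

$$\langle\ln2\mathcal A_rf\rangle\ge\langle\ln f\rangle+\tfrac\eta2\langle g^\star\rangle-\tfrac12\eta^2.\tag{9}$$

For $\mathcal B_r$, keep only the paths that reach level $r$ by time $t'=t+\Delta_r$ and stay there until $t'$. Given the arrival, staying has probability at least $e^{-2\eta^2}$. By (7), $2\mathcal B_rf(t)$ is at least

$$(1-\eta^2)e^{-2\eta^2}\,\mathbb E_t\Big[f(t'+\tau)\big(1+\eta v^{\iota_r}(t'+\tau)\big)\exp\Big(-\frac{\eta\gamma_r}2\int_{t'}^{t'+\tau}(u^{\iota_r}+v^{\iota_r})\Big)\,\Big|\,\sigma_r\le\Delta_r\Big].$$

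The law of the shift $\Delta_r+\tau$ does not depend on $t$. The same computation, with $\ln(1-\eta^2)\ge-\frac32\eta^2$, thus gives

$$\langle\ln2\mathcal B_rf\rangle\ge\langle\ln f\rangle-\tfrac\eta2\Gamma_r-4\eta^2.\tag{10}$$

**Step 4: summing over levels.** Apply $2\ln(x+x')\ge\ln2x+\ln2x'$ to (8), and use (10) for the function $\mathcal T_{r+1}f$. After canceling one copy of $\langle\ln\mathcal T_{r+1}f\rangle$,

$$\langle\ln\mathcal T_{r+1}f\rangle\ge\langle\ln\mathcal T_r(2\mathcal A_rf)\rangle-\tfrac\eta2\Gamma_r-4\eta^2.$$

Induction with (9) yields

$$\langle\ln\mathcal T_{L+1}f\rangle\ge\langle\ln f\rangle-\ln d+\sum_{r=1}^L\Big(\tfrac\eta2\big(\langle g^\star\rangle-\Gamma_r\big)-\tfrac92\eta^2\Big).$$

For $f=1$, the function $\mathcal T_{L+1}f$ is a probability, so the left side is at most zero. Therefore

$$\langle g^\star\rangle-\frac1L\sum_{r=1}^L\Gamma_r\le\frac{2\ln d}{\eta L}+9\eta\le11\eta.\tag{11}$$

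**Step 5: the gain of a module.** First run module $r$ from time $-\infty$ and score it with its current type. Its restarts form an independent Poisson process of rate $\gamma_r$. Conditioning on the last restart and shifting time, its average gain is $\langle\mathbb E_t[g^{\iota}(t+\tau)]\rangle$. Here $\iota$ is the type at time $t+\tau$ of the ladder stopped at level $r$.

The event $\{\sigma_r\le\Delta_r<\tau\}$ has probability at least $1-2\eta^2$. Conditionally on it, $\iota=\iota_r$ and $\tau-\Delta_r$ is again an independent exponential variable. The average gain is thus at least $\Gamma_r-4\eta^2$.

The module started at time $0$ can be coupled to agree with this one from the first restart on, which costs at most $2/(\gamma_rM)$. Its total jump rate is at most $3\gamma_1$, so scoring with $w(m-1)$ costs at most $6\gamma_1=\eta^4$. Averaging over $r$ and using (11),

$$\rho_M\le11\eta+4\eta^2+\eta^4+\frac2{\gamma_LM}\le12\eta+\frac2{\gamma_LM}.$$

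We may take $M_0=\lceil2/(\eta\gamma_L)\rceil$, which satisfies the stated bound. ∎

#### 7.2.5 Proof of Theorem 9

Consider module $s$ in rescaled time, normalized to mass one, and let $(j,l,h)$ be its random state. The challenger evolves autonomously and remains uniform.

Let $E_t$ be the joint law of $(j,l)$ minus the product of its marginals. Switches of the incumbent occur at rate at most $2\nu^2$, so $\dot E_t=-\nu E_t+E'_t$ with $\|E'_t\|_1\le8\nu^2$. Since $E_0=0$, at all times

$$\|E_t\|_1\le8\nu.\tag{12}$$

Fix an $s$-block and let $\star$ be its best expert. In this proof, $\langle\cdot\rangle$ denotes the time average of the expectation over this block. Put $\Omega=a\mathbf 1_{h=H}$. We apply Dynkin's formula three times, in the form $|\langle Qf\rangle|\le(\max f-\min f)/T$.

**Step 1: balance.** For $f=\mathbf 1_{j=\star}$, we have $Qf=\nu^2\Omega(\mathbf 1_{l=\star}-\mathbf 1_{j=\star})$. Hence

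$$\langle\Omega\mathbf 1_{l=\star}\rangle\le\langle\Omega\mathbf 1_{j=\star}\rangle+1/(\nu^2T).\tag{13}$$

**Step 2: switches to the best expert.** For $f=h\mathbf 1_{l=\star}$, we have $Qf\ge(a-b-\Omega)\mathbf 1_{l=\star}-\nu H$. Moreover, $a-b=g^l-g^j-\theta$ has absolute value at most $3$. By (12),

$$\langle\Omega\mathbf 1_{l=\star}\rangle\ge\frac{\langle g^\star-g^j\rangle-\theta}{d}-24\nu-\nu H-\frac HT.\tag{14}$$

**Step 3: switches away from the best expert.** Let $z=1+\theta/2$ and $\psi(h)=(z^h-1)/(z^{H+1}-1)$. Then $\psi(0)=0$, $\psi(H+1)=1$, and

$$\psi(h+1)-\psi(h)\le\tfrac\theta2\big(\psi(h)+\tfrac1d\big).$$

Since $a\le2$, the drift of $\Psi(h)=\sum_{i=0}^h\psi(i)\in[0,H]$ is

$$a\psi(h+1)-b\psi(h)-\Omega\ \le\ (g^l-g^j)\psi(h)+\theta/d-\Omega.$$

Take $f=\Psi(h)\mathbf 1_{j=\star}$. Switches contribute at most $2\nu^2H$ to $Qf$, so

$$\langle\Omega\mathbf 1_{j=\star}\rangle\le\big\langle(g^l-g^\star)\psi(h)\mathbf 1_{j=\star}\big\rangle+\frac\theta d+2\nu^2H+\frac HT.\tag{15}$$

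The first term on the right is the time average of $\sum_{l'\ne\star}c_{l'}(t)(g^{l'}-g^\star)$, where

$$c_{l'}(t)=\mathbb E\big[\psi(h)\mathbf 1_{j=\star}\mathbf 1_{l=l'}\big]\in[0,1/d].$$

The total jump rate is at most $6$, so $\sum_{l'}|\dot c_{l'}|\le12$. Freezing the $c_{l'}$ on each sub-block bounds this term by

$$\frac{d-1}{d}\Big(\big\langle\max_{l'}g^{l'}_{s-1}\big\rangle-\langle g^\star\rangle\Big)+\frac{24T}N.\tag{16}$$

**Step 4: summing over modules.** Combine (13)–(16), multiply by $d$, and average over the $s$-blocks. Scoring with $w(m-1)$ costs at most a further $12T/N$. The average gain of module $s$ is therefore at least

$$dV_s-(d-1)V_{s-1}-2\theta_s-d\Big(24\nu+3\nu H+\frac{2H}T+\frac1{\nu^2T}+\frac{36T}N\Big).$$

Choose $\nu$ small, then $T$ large, then $N$ large, so that the last term is at most $\varepsilon'$ for every module. Since $d\mu_s=\alpha^{R-s}$ and $(d-1)\mu_s=\alpha^{R-s+1}$, the leading terms telescope:

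$$\sum_{s=1}^R\mu_s\big(dV_s-(d-1)V_{s-1}\big)=V_R-\alpha^RV_0\ge V_R-\varepsilon'.$$

By (4), the tolerances cost at most $4\varepsilon'$. The inert species contributes at least $-\varepsilon'$. Hence $G_M\ge V_R-7\varepsilon'$, and $\rho_M\le7\varepsilon/8$. ∎

#### 7.2.6 Proof of Corollary 10

For the upper bound, let $u$ and $v$ be the positive and negative parts of $g_m$, and use the transition matrix $e^{Q(u,v)}$ of the duel network. If $S$ is too small for any $\varepsilon\le1/8$, the trivial bound $r\le2$ suffices after enlarging $C$.

For the lower bound, let $\Delta=1/(8S)$. Give one expert independent gains in $\{-1,1\}$ with mean $+\Delta$ or $-\Delta$, and give all others gain zero. The averaged transition probabilities in the two cases differ by a factor of at most $\chi=(1+\Delta)/(1-\Delta)\le1+2/(7S)$.

By Appendix 7.1, the long-run frequencies $w_\pm$ of following this expert satisfy $w_+\le\chi^{2S}w_-\le2w_-$. The expected long-run regrets are at least $\Delta(1-w_+)$ and $\Delta w_-$, respectively. One of them is at least $\Delta/3$. ∎
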